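# Instance-Optimal Learning of Trees and Hypertrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an absolute constant, how many shortest-path queries (SP-queries) are needed to learn each individual orderly hypertree of diameter at least three. The answer is an explicit sum over pairs of sibling branches in its skeleton. One deterministic algorithm attains this bound. On every target, it is therefore within a constant factor of any randomized algorithm designed for that target's shape. We prove corresponding results for online learning, ordinary trees, and evolutionary trees.

When queries reveal only distances up to a fixed range $d\ge2$, no such algorithm exists: the best possible ratio is $n^{2/3}$, up to a polylogarithmic factor. The ratio drops to a constant when the learner's range is increased to $d+1$.

## 1. Introduction

In distance-based learning, an algorithm identifies a hidden graph or hypergraph by asking for the distances between selected pairs of its $n$ vertices. Querying all pairs is always an option. The aim is to understand which structure allows a learner to do better, and by how much.

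For tree-like targets the worst case is well understood. Hein (1989) reconstructed evolutionary trees of bounded degree with $O(n\log n)$ queries. For maximum degree $\Delta$, the results of Brodal et al. (2001) and King et al. (2003) give the tight bound $\Theta(n\Delta\log_\Delta n)$. Bastide and Groenland (2025) proved the same bound for unweighted trees, with a lower bound that covers randomized learners. For general graphs of bounded degree a polynomial gap remains; see Buraczewski and Gawrychowski (2026).

Fallat et al. (2024, 2025) took the problem to hypergraphs. They isolated the *orderly hypertrees*, which lie between the Berge-acyclic and $\gamma$-acyclic levels of the hierarchy of Fagin (1983). For diameter at least three, $m$ edges and edge degree $\Delta$, they proved a tight bound of $\Theta(n\Delta\log_\Delta m)$ SP-queries, based on an online algorithm. For queries of fixed range they obtained $\Theta(nm)$.

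These bounds describe the hardest target with given parameters, and other targets may be much easier. Fallat et al. (2025) mention better bounds for subclasses as a further direction. Gardiner et al. (2024) raise the possibility of instance-optimal reconstruction of evolutionary trees, by Hein's algorithm, and note that lower bounds for unbalanced trees are missing.

We ask how many queries *each* target requires, and whether a learner can achieve this number without knowing the target's shape. This is instance optimality (Fagin et al., 2003), in the form where the competitor knows the input up to relabelling (Afshani et al., 2017; Grossman et al., 2020).

For SP-queries we answer both questions. We define an explicit *weight* $W(H)$ and give a deterministic learner that uses at most $4W(H)$ queries on every target $H$. Every randomized learner for orderly hypertrees needs at least $W(H)/11$ queries on some relabelling of $H$. We also determine the online cost of every target (Theorem 11). For ordinary trees, a deterministic online learner that receives the vertices in adversarial order is within a constant factor of any randomized offline learner that is *promised* the shape (Theorem 12). For evolutionary trees we obtain matching bounds for every topology (Theorem 13). To our knowledge, bounds that are tight for every shape were not previously known in any of these settings.

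With bounded distance queries, knowledge of the shape can save a factor of $n^{2/3}$, up to polylogarithmic terms, and no more (Theorem 20). Yet one additional unit of range compensates for this knowledge. For fixed $d$, a single learner of range $d+1$ is within a constant factor of every learner of range $d$, on every target (Theorem 19).

Several ingredients come from earlier work. Skeletons and the online model are due to Fallat et al. (2025), insertion by pivots to Hein (1989), and layerwise centroid search to Bastide and Groenland (2025). We count queries by alternations, as in the analysis of move-to-front lists (Bentley and McGeoch, 1985) and search trees (Wilber, 1989). Our main lower bounds exchange two labels. This is a case of the relational adversary method of Aaronson (2006), which Mande et al. (2025) applied in this way to hidden matchings. Section 5 uses the duality of packing and covering in trees (Meir and Moon, 1975) and a sampling argument in the style of Gärtner and Welzl (2001).

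## 2. Preliminaries

All hypergraphs $H=(V,E)$ are connected and have $n$ vertices and $m$ edges. Edges have size at least two, and none is contained in another. The distance $d_H(u,v)$ is the least number of edges on a path from $u$ to $v$. The *edge degree* $\Delta$ is the largest number of other edges that one edge intersects.

The *class* $[v]$ consists of the vertices lying in exactly the same edges as $v$. A class contained in only one edge is *blue*, and its members are *private*. All other classes are *red*. The *skeleton* $S$ is the bipartite incidence graph between classes and edges. We refer to its vertices as *nodes*.

A hypergraph is *orderly* if the intersection of any two distinct edges is contained in, or disjoint from, each edge. The *orderly hypertrees* are the orderly hypergraphs whose skeleton is a tree (Fallat et al., 2025). Let $\mathcal O$ be the family of orderly hypertrees of diameter at least three. It contains all ordinary trees of diameter at least three.

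Write $\delta(u,v)$ for half the distance in $S$ between $[u]$ and $[v]$. Every $H\in\mathcal O$ has the following properties.

- **(S1)** For $u\ne v$, we have $d_H(u,v)=\max\{1,\delta(u,v)\}$. Every vertex has a vertex at distance exactly two.
- **(S2)** The leaves of $S$ are the blue classes, and each edge contains at most one of them. A red class is the intersection of any two edges containing it.
- **(S3)** Pairwise adjacent vertices lie in a common edge, since nodes at pairwise distance two in a tree have a common neighbour. Hence $d_H$ determines $H$.

An *SP-query* returns $d_H(u,v)$. A $\mathrm{dist}_{\le d}$*-query*, or query of *range* $d$, returns this distance if it is at most $d$, and "$>d$" otherwise. Learners are adaptive and may be randomized, but they never err. An *offline* learner is given $V$.

**Definition 1.** The *cost* of a learner on $H$ is its expected number of queries, maximized over all relabellings of $H$. Let $\mathrm{OPT}(H)$ be the infimum of this cost over all offline SP-query learners for $\mathcal O$. Let $\mathrm{ISO}(H)$ be the infimum over learners that need only be correct on relabellings of $H$. Define $\mathrm{OPT}_d$ and $\mathrm{ISO}_d$ likewise for queries of range $d$.

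The learner in both infima may depend on $H$. For $\mathrm{OPT}$ the shape is a hint that must be checked, whereas for $\mathrm{ISO}$ it is a promise. Clearly $\mathrm{ISO}\le\mathrm{OPT}\le\mathrm{OPT}_d$ and $\mathrm{ISO}\le\mathrm{ISO}_d\le\mathrm{OPT}_d$.

An *online* learner does not know $V$. It receives the vertices one at a time and may query only those already received. Before the next vertex arrives, the answers must determine all distances among the received vertices. Its *online cost* is also maximized over the order of arrival.

We will often search a list by a *scan*. To serve a request for an item, a scan tests the items from the front until it finds the requested one, which it then moves to the front. A requested item that is absent is inserted at the front. The following is the standard pairwise analysis of this rule.

**Lemma 2.** *Suppose items $A$ and $B$ are requested $r_A$ and $r_B$ times. Then one of them is tested during a request for the other at most $2\min\{r_A,r_B\}+1$ times.*

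*Proof.* Restrict the request sequence to $A$ and $B$. After its first entry, such a test occurs only when a request differs from its predecessor. There are at most $2\min\{r_A,r_B\}$ such alternations. ∎

## 3. The Weight of an Orderly Hypertree

Root $S$ at a red class $\rho$. The *level* of a node is its distance from $\rho$, and the *depth* $h(v)$ of a vertex is half the level of $[v]$. If $h(v)\ge1$, the *parent edge* $e(v)$ is the parent of $[v]$; it has level $2h(v)-1$. For an edge $e$, let $e^\downarrow=\{v:e(v)=e\}$, which is nonempty by (S2). Let $k_e$ be the number of red children of $e$.

A *branch* consists of a non-root node and all its descendants. A *sibling pair* is a pair of branches whose roots have the same parent. For a branch $A$, let $|A|$ be the number of vertices in its classes, and let $A_h$ be the set of those at depth $h$.

**Definition 3.** The weight of a sibling pair is
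$$\omega(A,B)=\sum_h\min\{|A_h|,|B_h|\},$$
except that $\omega(A,B)=|A|$ when $A$ is a blue class. The *weight* of $H$ is
$$W(H)=n+\max_\rho\sum_{\{A,B\}}\omega(A,B),$$
where the sum is over all sibling pairs.

A *leaf pair* is a sibling pair with $|A|=|B|=1$. By (S2), it consists of two edges $C\cup\{p\}$ and $C\cup\{q\}$, where $C$ is a red class and $p,q$ are private. The number $L(H)$ of leaf pairs does not depend on $\rho$. We omit the argument $H$ when it is clear.

The weight is at most of the order of the known worst-case bound.

**Proposition 4.** $W\le n+n\Delta\log_{\Delta+1}m$.

*Proof.* A node has at most $\Delta+1$ children. Rank its branches by nonincreasing number of leaves, with a blue class last. The weight of a sibling pair is at most the size of its later branch, so it suffices to charge $i-1$ to each vertex in a branch of rank $i$.

Along a path from the root, the product of the ranks is at most the number of leaves of $S$, which is at most $m$. Finally, $i-1\le\Delta\log_{\Delta+1}i$ for $1\le i\le\Delta+1$, by concavity. ∎

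**Remark 5.** It matters that branches are compared depth by depth. Take a complete binary tree with $k$ leaves, and attach to each leaf a path ending in an edge with $k^2$ private vertices. If all these paths have length one, then $W=\Theta(n\log k)$. If their lengths are $1,\dots,k$, then $W=\Theta(n)$.

## 4. Instance-Optimal Learning With SP-Queries

The same algorithm is used online and offline. It first fixes a root and then inserts the vertices one at a time.

### 4.1 Phase 1: choosing a root

The learner finds vertices $a,b$ with $d_H(a,b)\ge2$. Offline, it queries an arbitrary $a$ against all other vertices. Online, it queries all available pairs until such a pair appears. By (S3), the latter takes at most $\binom{r+1}2$ queries, where $r$ is the size of a largest edge.

Let $\rho$ be the first class after $[a]$ on the skeleton path to $[b]$. This class is red, and
$$h(v)=\max\{d_H(v,a)-1,\ d_H(v,b)-d_H(a,b)+1\}.$$
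Indeed, with $\delta$ in place of $d_H$, both terms are at most $h(v)$. One of them equals $h(v)$, since $\rho$ lies on the path from $[v]$ to $[a]$ or on the path to $[b]$. Replacing $\delta$ by $d_H$ alters only terms that remain nonpositive. Thus two queries give the depth of any vertex.

### 4.2 Phase 2: inserting a vertex

Online, vertices are inserted in order of arrival, starting with those received in Phase 1. Offline, they are inserted by nonincreasing depth. A vertex of depth zero has distance $\max\{1,h(u)\}$ from every other vertex $u$, so we only insert vertices of positive depth.

Let $\lambda(u,v)$ be the level of the lowest common ancestor of $e(u)$ and $e(v)$. One query reveals it, because (S1) gives
$$\lambda(u,v)=\min\{h(u)+h(v)-d_H(u,v),\ 2h(u)-1,\ 2h(v)-1\}.$$
Assume that $\lambda$ is known on the previously inserted vertices, and let $v$ be the next vertex.

**Step A: locating the parent edge.** Let $Z$ be the set of previously inserted vertices. While $Z\neq\emptyset$, do the following.

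1. If $Z$ contains vertices of depth $h(v)$, let the *pivot* $w$ be the most recently inserted of them. Otherwise let $w$ be a deepest vertex of $Z$.
2. Query $(v,w)$.
3. Keep in $Z$ exactly those $u$ for which
$$\lambda(u,w)=\lambda(v,w)<\min\{2h(u)-1,\ 2h(v)-1\}.$$

The pivot itself is always discarded. For three nodes of a rooted tree, the least of the three pairwise common-ancestor levels is attained at least twice. Also $\lambda(u,v)\le\min\{2h(u)-1,2h(v)-1\}$. Hence every discarded $u$ satisfies $\lambda(u,v)=\min\{\lambda(u,w),\lambda(v,w)\}$. After Step A, the learner therefore knows the subtree of $S$ spanned by $\rho$ and the parent edges of the inserted vertices.

**Step B: assigning classes.** A red class $C$ is *visible* if $e(w)$ lies below it for some inserted $w$. If $C$ is a child of $e(u)$, then $u\in C$ exactly when $d_H(u,w)=h(w)-h(u)$. So one query tests membership in a visible class.

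Each edge keeps a move-to-front list of its visible children. Every inserted vertex $u$ that is not yet assigned to a class is tested, in list order, against the visible children of $e(u)$ that it has not yet tried. On success, $u$ is assigned to that class, which moves to the front.

### 4.3 Algorithm Analysis

After Step B, all distances among inserted vertices are known. To see this, let $u\ne w$ and $h(u)\le h(w)$.

- If $e(u)=e(w)$, the distance is one.
- If the two edges are incomparable, it is $h(u)+h(w)-\lambda(u,w)$.
- Otherwise it is $h(w)-h(u)$ or one more, according to whether or not $u$ belongs to the child of $e(u)$ above $e(w)$. That child is visible.

This proves correctness. We now count the queries of Step A.

If $e(v)$ and $e(w)$ are comparable, the query $(v,w)$ empties $Z$. When $h(v)\le h(w)$, this holds because $\lambda(v,w)=2h(v)-1$. When $h(w)<h(v)$, the pivot is deepest in $Z$, so $\lambda(v,w)=2h(w)-1\ge2h(u)-1$ for all $u\in Z$. There are thus at most $n$ such queries.

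For a branch $A$, let $A^\circ$ be the set of vertices whose parent edge lies in $A$. Every other query $(v,w)$ is *charged* to the unique sibling pair with $v\in A^\circ$ and $w\in B^\circ$.

**Claim 6.** *Suppose $(v,w)$ is charged to $\{A,B\}$. Then no earlier pivot for $v$ belongs to $A^\circ\cup B^\circ$. Moreover, all previously inserted vertices of $A^\circ\cup B^\circ$ are in $Z$ when $w$ is chosen.*

*Proof.* Let $w'$ be an earlier pivot for $v$. Since $w$ was kept, $\lambda(w,w')=\lambda(v,w')$. This equality fails if $w'\in A^\circ\cup B^\circ$, so $e(w')$ lies outside both branches.

It follows that $\lambda(u,w')$ has the same value for all $u\in A^\circ\cup B^\circ$, including $u=v$. This value is at most the level of the common parent of the two branches, and hence less than $2h(u)-1$. So $w'$ discards no such $u$. ∎

**Lemma 7.** *At most $4\sigma(A,B)$ queries are charged to $\{A,B\}$, where $\sigma(A,B)=\sum_h\min\{|A^\circ_h|,|B^\circ_h|\}$.*

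*Proof.* We may assume that $A^\circ$ and $B^\circ$ are nonempty. Since every $e^\downarrow$ is nonempty, their sets of depths are intervals with the same least element. Let $\eta$ be the smaller of the two greatest elements. The number of common depths is between $1$ and $\sigma$.

By Claim 6, each insertion contributes at most one charged query $(v,w)$.

Suppose $h(w)=h(v)=h$. By Claim 6 and the pivot rule, $w$ and $v$ are consecutive in the insertion order of $A_h^\circ\cup B_h^\circ$, and they lie in different branches. There are at most $2\sigma$ such alternations in total.

Suppose $h(w)\ne h(v)$. Then $v$ is the first vertex of its depth in $A^\circ\cup B^\circ$, and $w$ is a deepest earlier vertex of that set. At most $\sigma$ of these queries have $h(v)\le\eta$. If $h(v)>\eta$, then $w$ lies in the shallower branch, so $v$ is the first vertex of $A^\circ\cup B^\circ$ deeper than $\eta$. This happens at most once.

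The total is at most $3\sigma+1\le4\sigma$. ∎

Put $K(H)=\max_\rho\sum_ek_e|e^\downarrow|$.

**Theorem 8.** *On every $H\in\mathcal O$, the algorithm uses at most $4W$ queries offline and at most $4W+K+r^2$ queries online.*

*Proof.* Finding the depths takes at most $2n$ queries, which offline include those of Phase 1. Step A takes at most $n+4\sum\sigma$ queries, and $\sigma\le\omega$. Step B never repeats a test, so it takes at most $K$ queries. This proves the online bound.

Offline, all red children of $e(u)$ are already visible when $u$ is inserted. At most $n$ tests succeed. Consider the failed tests.

For a blue class $A$ and a red sibling $B$, there are $|A|=\omega(A,B)$ failures, and $\sigma(A,B)=0$. These failures leave the list unchanged. For sibling branches rooted at red classes $C,C'$, Lemma 2 gives at most $3\min\{|C|,|C'|\}$ failures, while $\omega=\sigma+\min\{|C|,|C'|\}$.

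Each sibling pair therefore accounts for at most $4\omega$ queries over both steps. The total is at most $4n+4\sum\omega\le4W$. ∎

### 4.4 Optimality on Every Target

Let $\alpha(p,y)$ be the oracle's answer for the pair $\{p,y\}$, where "$>d$" is read as $d+1$. Call $\{p,q\}$ a *swap* if $\alpha(p,y)\ne\alpha(q,y)$ for some $y\notin\{p,q\}$. For each such $y$, whichever of $\{p,y\}$ and $\{q,y\}$ has the larger answer is a *witness* of the swap.

**Lemma 9.** *Consider any learner that is correct on all relabellings of a target.*

1. *If $\mathcal F$ is a family of swaps and no pair witnesses more than two of them, then the cost is at least $|\mathcal F|/4$.*
2. *If a swap exists, then the cost is at least $n/6$.*

*Proof.* Fix the learner's random bits, and assign the labels to the vertices by a uniformly random bijection $\pi$. For a swap $\{p,q\}$, let $\pi'$ be obtained by exchanging the labels of $p$ and $q$.

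The two labelled targets differ, so there is a first query that is answered differently in the two runs. It concerns $\{p,y\}$ in one run and $\{q,y\}$ in the other, for some $y$. Hence one of the runs queries a witness. Since $\pi\mapsto\pi'$ is an involution, a witness of the swap is queried with probability at least $1/2$. Summing over $\mathcal F$ proves (1).

The same argument shows that every run involves $p$ or $q$ in a query. Whenever a label is used for the first time, its vertex is uniform among those not yet involved. The expected number of labels used until $p$ or $q$ is reached is therefore $(n+1)/3$. A query uses two labels, which proves (2). ∎

**Lemma 10.** *For $H\in\mathcal O$, we have $\mathrm{ISO}\ge n/6$, $\ \mathrm{ISO}\ge(W-n-L)/4$, and $\mathrm{OPT}\ge L$.*

*Proof.* Two vertices at distance three form a swap, which gives the first bound.

For the second, use a root attaining $W$. For each sibling pair $\{A,B\}$ that is not a leaf pair, select $\omega(A,B)$ pairs $\{p,q\}$ with $p\in A$, $q\in B$ and $h(p)=h(q)$, as follows.

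- If neither branch is blue, take a maximum matching between $A_h$ and $B_h$ for every $h$.
- If $A$ is blue, fix $q$ in the root class of $B$ and pair it with every $p\in A$.

Vertices outside $A\cup B$ are equidistant from $p$ and $q$. Vertices $y\in B$ have $\delta(q,y)<\delta(p,y)$, and symmetrically for $A$. So $\{p,q\}$ is a swap provided that some $y\in B\setminus\{q\}$ has $\delta(p,y)\ge2$, possibly after exchanging the names of the branches.

If the roots of the branches are edges, one branch has a second vertex, and that vertex serves as $y$. If the roots are classes, we may assume that the root of $B$ is red. Choose $y$ in that class if $q$ is not in it, and below that class otherwise. Thus all selected pairs are swaps.

A witness has the form $\{p,y\}$ with $y\in B$, or $\{q,y\}$ with $y\in A$. It therefore determines the sibling pair. In the matching case, each of its two vertices lies in at most one swap selected for that pair. In the blue case, the second form is impossible because $d_H(q,y)=1$, and the first form determines the swap. Lemma 9(1) now gives the second bound.

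Finally, consider a leaf pair with edges $C\cup\{p\}$ and $C\cup\{q\}$. Merging these edges gives a member of $\mathcal O$ in which only the distance between $p$ and $q$ has changed. Every learner for $\mathcal O$ must therefore query $\{p,q\}$. ∎

We can now state the main result.

**Theorem 11.** *For every orderly hypertree $H$ of diameter at least three,*
$$\tfrac1{11}W(H)\ \le\ \mathrm{OPT}(H)\ \le\ 4W(H).$$
*The least online cost on $H$ of a randomized learner for $\mathcal O$ is $\Theta(W+K+r^2)$, with absolute constants. In each setting, the deterministic algorithm above attains the upper bound on all targets simultaneously.*

*Proof.* Theorem 8 gives the upper bounds. By Lemma 10,
$$W=n+(W-n-L)+L\le(6+4+1)\,\mathrm{OPT}.$$
An online learner can be run offline, so it also has cost at least $W/11$. It remains to force $\Omega(r^2)$ and $(K-n)/2$ online queries.

The first of these was observed by Fallat et al. (2025). We may assume $r\ge3$. Present a largest edge $e$ first. If some $u,v\in e$ are not queried as a pair, the answers are consistent with the hypertree whose edges are $e\setminus\{u\}$, $e\setminus\{v\}$ and $\{v,z\}$, where $z$ has not yet arrived. So all $\binom r2$ pairs must be queried.

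For the second, use a root attaining $K$ and present the vertices in depth-first order. At an edge $e$, first present all of $e^\downarrow$. Then descend below its red children $C_1,\dots,C_{k_e}$, ordered by nondecreasing size.

Consider the arrival of the first vertex $v$ strictly below $C_i$, and let $u\in e^\downarrow\setminus(C_1\cup\dots\cup C_i)$. Move $u$ into $C_i$ and put a new vertex in its former place. The result belongs to $\mathcal O$, and among the received vertices only the distance between $u$ and $v$ changes. Hence $\{u,v\}$ must be queried.

Let $P$ be the possibly empty set of private vertices of $e$. The number of queries forced at $e$ is
$$k_e|P|+\sum_j(j-1)|C_j|\ \ge\ \tfrac12(k_e-1)|e^\downarrow|.$$
Summing over $e$ gives at least $(K-n)/2$. ∎

### 4.5 Ordinary and Evolutionary Trees

Lemma 10 gives $\mathrm{ISO}\ge(W-L)/10$. Thus, up to a constant factor, a promise about the shape can save only the queries for leaf pairs. For ordinary trees these queries are unnecessary anyway.

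**Theorem 12.** *There is a deterministic online learner for ordinary trees of diameter at least three that uses at most*
$$6\,(W(T)-L(T))\ \le\ 60\,\mathrm{ISO}(T)$$
*queries on every tree $T$, in every order of arrival.*

*Proof.* Suppose that in Step A the vertex $v$ meets a pivot of its own depth at distance two. All later pivots of that depth are then siblings of $v$ in $T$. Their distance from $v$ must be two, so the learner can supply these answers itself.

Every query charged to a leaf pair is between such siblings. Hence at most $n$ of them are actually asked. Also $r=2$ and $K\le n$. The count in Theorem 8 becomes at most $3+5n+4(W-n-L)\le6(W-L)$. ∎

Consequently, every isomorphism-closed family of such trees has query complexity $\Theta(\max_T(W(T)-L(T)))$, whether the learner is online or offline, deterministic or randomized. For the complete $\Delta$-ary tree of height $k\ge2$, Lemma 10 gives the bound $(\Delta-1)(k-1)\Delta^k/8$. This is a short proof of a randomized lower bound of the order obtained by Bastide and Groenland (2025).

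An *evolutionary tree* has $n\ge3$ labelled leaves, positive edge lengths, and no nodes of degree two. Only leaves can be queried, and all distances between leaves must be learned. Root its topology $T$ at a leaf, let $|A|$ count the leaves in a branch $A$, and set
$$\Phi(T)=n+\max_{\text{root}}\sum_{\{A,B\}}\min\{|A|,|B|\}.$$

**Theorem 13.** *One deterministic online learner uses at most $2\Phi(T)$ queries on every evolutionary tree with topology $T$. For every $T$ there are edge lengths on which every randomized offline learner for evolutionary trees has cost at least $\Phi(T)/9$.*

*Proof.* Root the tree at the first leaf $a$, and query each new leaf against $a$. Let $\lambda(u,v)$ be the distance from $a$ to the lowest common ancestor of $u$ and $v$. It equals $(d_T(a,u)+d_T(a,v)-d_T(u,v))/2$.

Run Step A, always taking the most recent leaf $w\in Z$ as pivot, and keeping those $u\ne w$ with $\lambda(u,w)=\lambda(v,w)$. Claim 6 holds with leaves in place of parent edges. Every query charged to $\{A,B\}$ is then an alternation between $A$ and $B$ in the order of arrival. This gives the upper bound.

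For the lower bound, choose a root attaining $\Phi$, and choose lengths that put all other leaves at the same distance from it. Let $Q$ be the learner's cost. For sibling branches that are not both single leaves, select swaps by maximum matchings as in Lemma 10. By Lemma 9, these pairs contribute at most $4Q$ to $\Phi$.

Two sibling leaves at a node of degree at least four must be queried as a pair, because giving them a short common edge can change their distance alone. Such pairs contribute at most $Q$. The remaining pairs contribute at most $n$. Finally, $Q\ge n/2$, since the edge at an unqueried leaf could be lengthened. Hence $\Phi\le2n+5Q\le9Q$. ∎

## 5. Instance-Optimal Learning With Bounded Distance Queries

With limited range there is a second source of cost: for each vertex, the learner must find some other vertex within range of it. Fix $d\ge1$. A *ball* is a set $B_d(z)=\{v:\delta(z,v)\le d\}=\{v:d_H(z,v)\le d\}$.

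**Definition 14.** Let $\mu_d(k)$ be the least number of vertices left uncovered by $k$ balls, and let $M_d(H)=\sum_{k\ge0}\mu_d(k)$.

This quantity is a relative of the min-sum set cover objective (Feige et al., 2004). We fix a red root $\rho$ for the analysis.

**Lemma 15.**

1. *For every vertex $a$, some ball $B^a$ contains all $y$ with $h(y)\le h(a)$ and $\delta(a,y)\le2d$.*
2. *Every nonempty $X\subseteq V$ has members $a,b$ such that every ball containing $a$ and $b$ contains $X$.*

*Proof.* (1) Centre the ball in the class $C$ that lies $2d$ levels above $[a]$, or in $C=\rho$ if there is none. If $[y]$ is in the subtree of $C$, then $\delta(C,y)\le\delta(C,a)\le d$. Otherwise the path from $[a]$ to $[y]$ passes through $C$, so $\delta(C,y)=\delta(a,y)-d\le d$.

(2) Choose $a,b\in X$ maximizing $\delta(a,b)$. For $y\in X$ and any $z$, the four-point condition for trees gives
$$\delta(z,y)+\delta(a,b)\le\max\{\delta(z,a)+\delta(y,b),\ \delta(z,b)+\delta(y,a)\}.$$
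Hence $\delta(z,y)\le\max\{\delta(z,a),\delta(z,b)\}$. ∎

### 5.1 Exploring a Ball

Our learner is offline and uses queries of range $d+1$. It maintains a set $U$ of *uncovered* vertices, initially $V$. The invariant is that every edge not contained in $U$ is known, as a set of vertices.

A *sweep* from $z$ queries $z$ against all of $U$. This determines every distance from $z$ that is at most $d+1$. Indeed, a shortest path from $z$ uses only known edges after its last vertex in $U\cup\{z\}$.

An *exploration* of $z$ starts by finding a red class $C$ with $B_d(z)\subseteq B_d(C)$. Sweep from $z$, choose $y$ at distance two, and sweep from $y$.

- Suppose some neighbour $y'$ of $z$ has $d_H(y,y')>2$. Then $[z]$ is red and consists of the vertices at distance two from $y$ and one from $y'$. A sweep from $y'$ finds $C=[z]$.
- Otherwise $z$ is private. Let $C$ be the red class of common neighbours of $y$ and $z$, and sweep from one of its members. The only edge at $z$ contains $C$, so $B_d(z)\subseteq B_d(C)$.

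During the exploration, regard $S$ as rooted at $C$. *Layer* $i$ consists of the vertices $v$ with $\delta(C,v)=i$ and of their parent edges. After the three sweeps, the vertices of layers $0,\dots,d+1$ are known.

For $i=1,\dots,d+1$, *stage* $i$ learns the unknown edges of layer $i$. A vertex of that layer is *pending* if its parent edge is unknown. Vertices that share two known edges form a known class. Whenever such a class is processed below, one representative acts for all its members. Parts (a) and (c) are omitted when $i=1$.

**(a) Find the edge of layer $i-1$ above each pending $v$.** The subtree $R$ spanned by $C$ and the edges of layer $i-1$ is known. One query tests whether a node $x\ne C$ of $R$ is an ancestor of $[v]$. If $x$ is a class in layer $j$, take $c\in x$ and test $d_H(c,v)=i-j$. If $x$ is an edge in layer $j$, take $c\in x$ in layer $j$ and test $d_H(c,v)\le i-j+1$. Both tests are within range.

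At a known ancestor, a scan of its children in $R$ finds the next ancestor. Descending from $C$ takes at most $2d$ scans. Alternatively, test a centroid of the current candidate subtree, and scan there if it is an ancestor. This halves the subtree, so $O(\log m)$ tests and scans suffice. Use whichever method has the better bound for $R$.

**(b) Group the pending vertices.** Two pending vertices below the same edge of layer $i-1$ are below the same class of that layer exactly when their distance is at most two. Below a common class, they have the same parent edge exactly when their distance is one. Form both partitions by scans over the groups found so far, testing one member of each group. For $i=1$, only the second partition is needed.

**(c) Find the classes above the groups.** By the invariant, these classes lie in $U$. For each edge $e$ of layer $i-1$, its vertices in that layer and in $U$ scan the groups of the first partition below $e$, testing adjacency. If all tests fail, the list is left unchanged. This completes the unknown edges of layer $i$.

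After stage $d+1$, every edge meeting $B_d(C)$ is known, and $B_d(C)$ is removed from $U$.

Each scan takes place at a node $x$ of $S$, and its items correspond to neighbours of $x$. The scans at one node in one part of one stage form a *batch*. They share a move-to-front list.

**Lemma 16.** *Apart from sweeps, any sequence of explorations uses $O(W+n\min\{d,\log m\})$ queries in total.*

*Proof.* Processing a pending vertex reveals a new edge containing it. After this has happened twice, its class is known. From then on the class is processed at most once per incident edge. As $m<n$, pending vertices are processed $O(n)$ times in total. Each vertex takes part in (c) at most once, since it then leaves $U$.

There are therefore $O(n\min\{d,\log m\})$ scans and centroid tests. It remains to count the failed tests within scans.

Assign to a batch the pair $(x,t)$, where $t$ is the distance in $S$ from $x$ to the classes of the scanning vertices. We claim that each pair has at most two batches. If $t=1$, we are in part (c), and the whole edge $x$ leaves $U$ after the exploration.

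Now let $t\ge2$. After the stage containing the first batch, all edges at distance $t-1$ from $x$ are known, except possibly those in the direction of $C$. A second batch must search in that direction. After its stage, the edges in that direction are known too. This proves the claim.

Return to the fixed root $\rho$, and consider a batch with $s$ scans. All its items, with at most one exception, are sibling branches hanging from $x$. Let $g$ be their number, and let $h$ be the depth of their vertices at distance $t$ from $x$.

An item $A$ is requested at most $|A_h|$ times. Moreover, $A_{h'}\neq\emptyset$, where $h'=h-1$ in part (a) and $h'=h$ otherwise. By Lemma 2, a pair of these items accounts for at most
$$2\min\{|A_h|,|B_h|\}+\min\{|A_{h'}|,|B_{h'}|\}$$
failures. Pairs involving the exceptional item account for at most $2s+g$ failures, and
$$g\le1+\binom g2\le1+\sum_{\{A,B\}}\min\{|A_{h'}|,|B_{h'}|\}.$$
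By the claim, each minimum is used $O(1)$ times over all batches. These failures thus total $O(W)$ plus a constant per scan.

We have not yet counted scans in (c) whose vertex belongs to no listed class. At an edge $e$, such a vertex belongs to the private set $P$ of $e$, or represents a red class all of whose edges are known. Since $e$ contains $k_e+1$ red classes, these scans cost at most
$$(|P|+k_e+1)(k_e+1)=O\Bigl(|P|k_e+\binom{k_e}2+|P|+1\Bigr).$$
The sum over all edges is $O(W)$. ∎

### 5.2 Choosing the Balls

The learner works in rounds $j=0,1,\dots$ until $U$ is empty. In round $j$, it sets $k=2^j$, draws $8k$ independent uniform samples from $U$, and sweeps from each. It then knows the *trace* of every ball, that is, the set of samples in it. For each inclusion-maximal trace, it explores the centre of one ball with that trace.

Each round covers its samples, so the process terminates. At that point all edges are known.

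**Lemma 17.** *The sweeps use $O(M_d)$ queries in expectation.*

*Proof.* By Lemma 15(1), every nonempty trace is contained in the trace of $B^a$, where $a$ is a deepest member. So there are at most $8k$ maximal traces, and the round makes at most $32k$ sweeps.

Condition on the set $U_j$ of uncovered vertices at the start of the round. Fix $k$ balls attaining $\mu_d(k)$. For the analysis, draw one additional sample $y$ from $U_j$.

Call one of the $8k+1$ draws *essential* if it lies in one of the fixed balls $B$, and some ball omits it but contains all the other draws in $B$. By Lemma 15(2), at most $2k$ draws are essential. By symmetry, $y$ is essential with probability less than $1/4$.

The trace of each fixed ball is contained in an explored ball. Hence $y$ is covered whenever it lies in a fixed ball and is not essential. It follows that
$$\mathbb E|U_{j+1}|\le\mu_d(2^j)+\tfrac14\mathbb E|U_j|.$$
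With $a_j=2^j\,\mathbb E|U_j|$, this reads $a_{j+1}\le2^{j+1}\mu_d(2^j)+a_j/2$. Since $\mu_d$ is nonincreasing and $a_0=\mu_d(0)=n$,
$$\sum_ja_j\le2n+4\sum_j2^j\mu_d(2^j)\le8M_d.$$
The expected cost of the sweeps is at most $32\sum_ja_j$. ∎

### 5.3 Optimality With One Extra Unit of Range

**Lemma 18.** *For $H\in\mathcal O$, we have $\mathrm{ISO}_d\ge M_d/14$.*

*Proof.* Given $X\subseteq V$, repeatedly select a deepest remaining vertex $a$ and discard $B^a$. By Lemma 15(1), the selected vertices form a set $F$ with pairwise distances greater than $2d$, and $|F|$ balls cover $X$.

Apply this to $V$ to obtain $F_1$, then to $V\setminus F_1$ to obtain $F_2$, and so on. Write $f_s=|F_s|$. If $t$ is the first index with $f_t\le k$, then $k$ balls cover everything outside $F_1\cup\dots\cup F_{t-1}$. Thus $\mu_d(k)\le\sum_{s:f_s>k}f_s$, which also holds if no such $t$ exists. Therefore
$$M_d\le\sum_sf_s^2=n+2\sum_s\binom{f_s}2.$$

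Any two vertices $p,q$ of one $F_s$ form a swap, since a neighbour of $p$ is not adjacent to $q$. If $\{p,y\}$ witnesses this swap, then $d_H(q,y)\le d$. Given $p$ and $y$, at most one $q\in F_s$ has that property. Each pair therefore witnesses at most two of these swaps. By Lemma 9, $M_d\le n+8\,\mathrm{ISO}_d\le14\,\mathrm{ISO}_d$. ∎

Combining Lemmas 16–18 with Theorem 11 gives the following result.

**Theorem 19.** *For every $d\ge1$, one randomized learner of range $d+1$ learns every $H\in\mathcal O$ at cost*
$$O\bigl(W(H)+M_d(H)+n\min\{d,\log m\}\bigr),$$
*while $\mathrm{OPT}_d(H)\ge(W(H)+M_d(H))/25$. Its cost is therefore $O(\mathrm{OPT}_d(H))$ for fixed $d$, and $O(\mathrm{OPT}_d(H)\log m)$ uniformly in $d$.*

### 5.4 The Price of Equal Range

The extra unit of range cannot be dropped.

**Theorem 20.** *Fix $d\ge2$.*

1. *Some learner of range $d$ has cost $O(n^{2/3})\cdot\mathrm{OPT}_d(H)$ on every $H\in\mathcal O$.*
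2. *For every learner of range $d$ for $\mathcal O$, there are arbitrarily large $H\in\mathcal O$ on which its cost is $\Omega(n^{2/3}/\log^7n)\cdot\mathrm{OPT}_d(H)$.*

*Proof of (1).* Use Theorem 19 with $d-1$ in place of $d$. It suffices to show that $M_{d-1}=O(n^{2/3}(W+M_d))$.

For each node $x$ and depth $h$, rank the branches hanging from $x$ by nonincreasing $|A_h|$. Let $w(k)$ be the sum of $|A_h|$ over all $x$, all $h$, and all branches of rank greater than $k$. Then
$$\sum_{k\ge1}w(k)=\sum_{\{A,B\}}\sum_h\min\{|A_h|,|B_h|\}\le W.$$

Take $k\ge1$ balls attaining $\mu_d(k)$, and let $C$ be the class of one of their centres. A vertex at distance exactly $d$ from $C$ is reached by a skeleton path $C,e,C',\dots$, and it lies in $B_{d-1}(C')$. At either of the first two steps, the vertices reached by going down have a common depth.

Replace $B_d(C)$ by $B_{d-1}(C)$ and by certain balls $B_{d-1}(C')$. We include those for which each of the two steps either goes to the parent or enters a branch of rank at most $k$ for the relevant depth. This uses at most $1+(k+1)^2\le5k^2$ balls. Every vertex lost in the replacement is counted by $w(k)$. Hence
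$$\mu_{d-1}(5k^3)\le\mu_d(k)+w(k).$$
Since $\mu_{d-1}(j)=0$ for $j\ge n$, we obtain
$$M_{d-1}\le5n+\sum_{1\le k\le n^{1/3}}35k^2\bigl(\mu_d(k)+w(k)\bigr)\le5n+35n^{2/3}(M_d+W).\qquad∎$$

*Proof of (2).* Let $g$ be large. Start with two disjoint ordinary paths, each with $g$ vertices, called *hubs*. Put each hub in $g$ further edges, each consisting of that hub and $g$ new vertices, called *heads*. Number all $2g^3$ heads.

Attach to each head an ordinary path of length $d-1$, ending in a *tip*. Also attach a *tag* encoding its number: for each position $b\ge0$ at which the binary expansion has a one, add an edge consisting of the head and $b+2$ private vertices. A head together with its path and tag is a *leg*.

So far the hypergraph has two components. Let $H_{ij}\in\mathcal O$ be obtained by joining the tip of leg $i$ in the first to the tip of leg $j$ in the second. There are $g^6$ such hypertrees, all on the same $n=\Theta(g^3\log^2g)$ vertices.

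*The cost without a hint.* Answers within a component do not depend on $(i,j)$. Every vertex outside leg $i$ in the first component is at distance at least $d$ from its tip, and likewise for $j$. A query between the components is therefore answered "$>d$" unless it joins leg $i$ to leg $j$.

Thus each query tests at most one of the $g^6$ possibilities. For uniformly random $(i,j)$, any learner needs $\Omega(g^6)$ queries in expectation. So it has this cost on some $H_{ij}$.

*The cost with a hint.* We show that $\mathrm{OPT}_d(H_{ij})=O(g^4\log^5g)$. Hubs have at least $g^2$ neighbours, and all other vertices have $O(g)$. By a Chernoff bound, querying every vertex against $O(g\log^3g)$ random vertices identifies the hubs with probability at least $1-n^{-2}$.

Each other vertex finds its own hub, which is the nearest one, with $2g$ queries. The heads at a hub are sorted into edges by adjacency, with at most $g$ queries each. Every remaining vertex queries one head from each of these edges at its hub, and then all heads in the nearest edge. The nearest head is its own.

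Next, query all pairs within each leg and all pairs of hubs. The tags now identify legs $i$ and $j$. This yields a hypothesis $H'\cong H_{ij}$ at total cost $O(ng\log^3g)=O(g^4\log^5g)$.

The learner must be correct on all of $\mathcal O$, so it verifies $H'$. It checks that all pairs adjacent in $H'$ are adjacent in the target $H$. For each ordered pair of distinct intersecting edges $e,f$ of $H'$, it also fixes $b\in f\setminus e$ and checks that no vertex of $e\setminus f$ is adjacent to $b$. These checks take $O(g^4\log g)$ queries.

Suppose they succeed. By (S3), every edge $e$ of $H'$ lies in an edge $e^*$ of $H$. By the second check, $e\setminus f$ is disjoint from $f^*$ whenever $e$ and $f$ intersect. For a shortest path $v_0e_1v_1\cdots e_tv_t$ of $H'$ with $t\ge2$, it follows that $v_{s-1}\notin e_{s+1}^*$ and $v_{s+1}\notin e_s^*$ for $0<s<t$.

The walk $[v_0],e_1^*,[v_1],\dots,e_t^*,[v_t]$ in the skeleton of $H$ therefore never backtracks. As the skeleton is a tree, $d_H(v_0,v_t)=t$. Hence $H=H'$.

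If any step fails or exceeds its budget, the learner queries all pairs. On relabellings of $H_{ij}$ this adds $O(1)$ to the expected cost.

The ratio of the two costs is $\Omega(g^2/\log^5g)=\Omega(n^{2/3}/\log^7n)$. ∎

## 6. Conclusions

The SP-query complexity of an orderly hypertree of diameter at least three is, up to a constant factor, its weight. The weight essentially counts how many vertices of equal depth can be matched between sibling branches. A simple pivot rule attains this bound without any information about the target, and the same method settles the complexity of each ordinary tree of such diameter and each evolutionary topology. With queries of fixed range, knowledge of the shape can be worth a factor of about $n^{2/3}$, but one more unit of range makes up for it.

Two questions remain open. We do not know whether a learner of range $d+1$ can achieve a constant ratio independent of $d$. We also do not know whether a small gain in precision can replace knowledge of the shape for the approximate distance queries of King et al. (2003).
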